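\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dd}{\,\mathrm d}

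\title{Exact Minimax Rates for Fully Discrete Conditional\\
Diffusion Models with a Bounded Number of Denoising Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a conditional diffusion model learned from $n$ observations can attain the minimax rate at an expected sampling cost that does not grow with $n$. For $\beta$-H\"older conditional densities with a Gaussian factor, Zhu (2026) bounded the averaged Kullback--Leibler (KL) error by $n^{-2\beta/(2\beta+d_x+d_y)}\log^{\max\{19,\beta+2\}}n$, using polynomially many score evaluations per sample. Under the same assumption, and for every $\beta>0$, we obtain error $O(n^{-2\beta/(2\beta+d_x+d_*)})$ with $O(1)$ denoising steps and $O(1)$ expected score evaluations, with or without early stopping. Here $d_x$ and $d_y$ are the dimensions of the response and the covariate, and $d_*\le d_y$ is a covering dimension of the covariate set. The rate is minimax optimal up to a constant. A second tuning attains it with $O(\log n/\log\log n)$ evaluations on every run. The procedure adapts to $\beta$ and $d_*$, and its ReLU score network is trained in polynomial time by denoising score matching.
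\end{abstract}

\section{Introduction}

A conditional diffusion model is trained once, by regressing clean responses on noisy responses and covariates \citep{vincent,ho}. Its score network is then evaluated repeatedly for every generated sample. Two resources therefore matter: the number of training pairs and the number of evaluations per sample. In existing guarantees the second grows with the first, because a more accurate score calls for a more accurate solver. In this work, we show that this growth can be avoided in the standard smooth conditional density model.

\subsection{Prior Art}

\paragraph{Statistical Theory of Score Matching.}
\citet{oko} prove minimax rates for neural score matching up to logarithms. \citet{dou} remove the logarithms for compactly supported densities with kernel score estimators, and \citet{miyatake} obtains the exact KL rate on the torus by score matching over trigonometric polynomials. These exact rates concern unconditional models in continuous time. We borrow from this literature the observation that scores at higher noise levels are cheaper to estimate. Noise does not smooth the covariate, so we use the savings in the response direction to pay for a finer resolution of the covariate.

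\paragraph{Conditional Diffusion Models.}
\citet{fu} and \citet{tang} establish nearly minimax rates for conditional diffusion in continuous time, and the latter also obtain manifold-adaptive Wasserstein rates. The closest work to ours is \citet{zhu}, who analyzes a ReLU empirical risk minimizer together with the exponential integrator. With $D=d_x+d_y$, Theorem~8 of that paper gives, with or without early stopping,
\begin{equation}\label{eq:zhu}
 \text{KL error}\lesssim n^{-\frac{2\beta}{2\beta+D}}\log^{\max\{19,\beta+2\}}n,
 \qquad
 \text{evaluations}\lesssim n^{\frac{2\beta}{2\beta+D}}\log n .
\end{equation}
That procedure knows $\beta$, integrates the artificial noise exactly, and globally minimizes a nonconvex loss. We keep its density assumption, improve both bounds in \eqref{eq:zhu}, and remove these three requirements.

\paragraph{High-Accuracy and Exact Sampling.}
The first-order rejection sampler of \citet{ccdr} needs $O(\log^3(1/\delta))$ evaluations for accuracy $\delta$ in fixed dimension. \citet{settling} and \citet{wangzhang} obtain the optimal dependence on dimension, with higher powers of the logarithm. These results cover far more general targets than ours, but at the accuracy needed here their bounds are of order at least $\log^3n$. Simulating a fixed diffusion without discretization error goes back to \citet{beskos}, whose Poisson thinning we use, as do \citet{ccdr}. Recent extensions use path-space rejection \citep{ccrz} and parametrix expansions \citep{bjl}.

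Our sampler does not simulate the learned diffusion. It samples from the normalized exponential of a variational lower bound on each transition density. Such lower bounds are well known \citep{ho,songml}, and \citet{ckmm} use the link between denoising losses and likelihoods for density estimation. What we add is that the resulting kernels keep the usual KL guarantee and can be sampled at an explicit, bounded cost.

\subsection{Motivation and Challenges}

If one could evaluate a density estimate, ordinary rejection sampling would have bounded cost in this model. A diffusion model supplies only a vector field. That field is accurate in mean square, need not be a gradient, and has no Lipschitz bound uniform in $n$. For $\beta<1$, even the true score can diverge as the noise vanishes. On the statistical side, logarithms enter through the many noise levels, the unbounded response, and the entropy of the network class. This leads to the following question:
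\begin{center}
\emph{Can a score learned by denoising yield the exact minimax rate\\
when it is evaluated only a bounded number of times per sample?}
\end{center}

\subsection{Main Contribution}

We answer the question affirmatively, with the number of evaluations bounded in expectation and exponentially tailed.
\begin{enumerate}
\item \emph{Score learning without logarithmic loss.}
A ReLU network with a trained output layer has integrated squared score error $O(n^{-2\beta/(2\beta+d_x+d_*)})$, adaptively in $\beta$ and $d_*$. The bound includes optimization error and Monte Carlo noise (cf.\ Theorem~\ref{thm:score}).
\item \emph{Sampling at a cost independent of the grid.}
We match the path-space KL bound of an arbitrarily fine Euler scheme with $O(1)$ expected evaluations (cf.\ Lemma~\ref{lem:kl} and Proposition~\ref{prop:cost}). The sampler also applies to the network of \citet{zhu}, without retraining (cf.\ Corollary~\ref{cor:zhu}).
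\item \emph{An optimal end-to-end guarantee.}
Both stopping rules attain the minimax rate for the original conditional law (cf.\ Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}).
\end{enumerate}

\paragraph{Notation.}
We write $d:=d_x$, $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\varphi_\tau$ for the density of $\cN(0,\tau I_d)$. Constants $C,c>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on fixed model parameters and on the tail exponent $M$ in Theorem~\ref{thm:main}. We take $n$ sufficiently large and divisible by three.

\section{Problem Setup}\label{sec:setup}

We observe $n$ independent copies of $(x_0,y)\in\R^d\times\cY$, where $\cY\subset\R^{d_y}$ is compact and $x_0$ has conditional density $q_0(\cdot\mid y)$. The law of $y$ is arbitrary.

\subsection{Forward and Reverse Processes}

The forward process is $\mathrm dx_t=-x_t\dd t+\sqrt2\dd\omega_t$, with $\omega$ a Brownian motion. Let $q_t(\cdot\mid y)$ be the density of $x_t$, and put $\mu_t:=e^{-t}$. Fix $C_2>0$, which will be the constant in Assumption~\ref{ass}, and define
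\[
 X:=\sqrt{C_2}\,x_0,\quad
 \nu_t:=\frac{\mu_t^2}{C_2}+1-\mu_t^2,\quad
 a_t:=\frac{\mu_t}{\sqrt{C_2}\,\nu_t},\quad
 r(t):=\frac{\mu_t^2}{C_2\nu_t},\quad
 Z_{r(t)}:=a_tx_t .
\]
Then $r$ decreases from $1$ to $0$, with $r'(t)=-2a_t^2$. Comparing means and covariances shows that, given $(X,y)$, the process $(Z_r)_{0\le r\le1}$ is a Brownian bridge from $0$ to $X$. This is the reverse process in the parametrization of \citet{follmer}. It starts at $0$, so there is no initialization error.

Write the conditional density of $X$ as $q(x\mid y)=\varphi_1(x)g(x,y)$, and set
\[
 G(\tau,z,y):=\int\varphi_\tau(x-z)g(x,y)\dd x,\qquad
 u:=\nabla_z\log G ,
\]
with $G(0,\cdot,\cdot):=g$. Since $Z_r$ has conditional density $\varphi_r(z)G(1-r,z,y)$,
\begin{equation}\label{eq:dictionary}
 \nabla\log q_t(x\mid y)=-x/\nu_t+a_t\,u(1-r(t),a_tx,y).
\end{equation}
Thus the \emph{drift} $u$ and the score are known affine functions of each other, and one evaluation of an estimated drift is one score evaluation. We work with $X$ from now on, since rescaling does not change KL divergence.

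\subsection{Discretization and Implementation}\label{sec:sampler}

Take a grid $0=r_0<\dots<r_N=1$, and put $\tau_j:=1-r_j$ and $\Delta_j:=r_{j+1}-r_j$. For a measurable drift $v$, write $v_j:=v(\tau_j,Z_{r_j},y)$ and
\[
 \|v\|_\circ^2:=\sum_{j<N}\Delta_j|v_j|^2,\qquad \|v\|^2:=\E\|v\|_\circ^2 .
\]
Fix $\alpha\in(0,1]$ and let $b(\tau):=\tau^{(\alpha-1)/2}$. We call $v$ \emph{$\Lambda$-bounded} if $|v(\tau_j,z,y)|\le b_j:=\Lambda b(\tau_j)$ for all $j<N$, $z$ and $y$. In that case $\|v\|_\circ^2\le\Lambda^2/\alpha$.

One denoising step crosses a whole block $\cB=\{j_0,\dots,j_1-1\}$ of the grid, of length $\Delta_\cB:=r_{j_1}-r_{j_0}$. On this block, the log-likelihood of the Euler chain with drift $v$ relative to Brownian motion is
\[
 L_\cB:=\sum_{j\in\cB}\Bigl\{v_j\cdot(Z_{r_{j+1}}-Z_{r_j})-\tfrac12\Delta_j|v_j|^2\Bigr\}.
\]
Let $\Phi_\cB(z,z')$ be the mean of $L_\cB$ under the Brownian bridge with $Z_{r_{j_0}}=z$ and $Z_{r_{j_1}}=z'$, for fixed $y$. Our transition kernel is
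\begin{equation}\label{eq:kernel}
 K_\cB(z,z')\ \propto\ \varphi_{\Delta_\cB}(z'-z)\,e^{\Phi_\cB(z,z')} .
\end{equation}
If $\cB$ is a singleton, this is an Euler step and costs one evaluation. Otherwise, for $j\in\cB$ and $w,\xi\in\R^d$, put $\theta_j:=(r_j-r_{j_0})/\Delta_\cB$ and
\begin{align*}
 V_j(w,\xi)&:=v\Bigl(\tau_j,\ z+\sqrt{\Delta_\cB}\bigl\{\theta_jw+\sqrt{\theta_j(1-\theta_j)}\,\xi\bigr\},\ y\Bigr),\\
 F_j(w,\xi)&:=\Delta_j\Bigl\{V_j\cdot\frac{\sqrt{1-\theta_j}\,w-\sqrt{\theta_j}\,\xi}{\sqrt{r_{j_1}-r_j}}-\frac{|V_j|^2}2\Bigr\},\\
 \lambda_j&:=\frac{\Delta_j}2\Bigl\{\frac{b_j\sqrt d}{\sqrt{r_{j_1}-r_j}}+b_j^2\Bigr\},\qquad
 \lambda:=\sum_{j\in\cB}\lambda_j,\qquad
 \Psi(w,\xi):=1+\frac{|w|^2+|\xi|^2}d .
\end{align*}
The sampler repeats the following trial until it accepts.
\begin{enumerate}
\item Draw $w\sim\cN(0,(1-2\lambda/d)^{-1}I_d)$.
\item Draw a Poisson process of points $(j,\xi)\in\cB\times\R^d$ with intensity $2\lambda_j\Psi(w,\xi)\varphi_1(\xi)\dd\xi$.
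\item At each point, evaluate $V_j$ and reject with probability $\frac12-F_j/(2\lambda_j\Psi)$. If no point rejects, move to $z'=z+\sqrt{\Delta_\cB}\,w$.
\end{enumerate}
Step~2 does not use $v$. The number of points is Poisson with mean $2\lambda(2+|w|^2/d)$, and each index has law $(\lambda_j/\lambda)_j$. Each $\xi$ is rotation invariant, with $|\xi|^2$ a mixture of $\chi^2_d$ and $\chi^2_{d+2}$.

The blocks depend on a parameter $\kappa\ge2$. Define the energy of a block, and a threshold, by
\[
 \cE(\cB):=\Lambda^2\int_{\tau_{j_1}}^{\tau_{j_0}}b(\tau)^2\dd\tau,
 \qquad \cE_0:=\frac{\alpha^2}{4d(100\kappa)^2}.
\]
Let $N'=N$ for the full sampler and $N'=N-1$ for early stopping. Partition $\{0,\dots,N'-1\}$ from left to right, each time taking the longest block of energy at most $\cE_0$, or a singleton if there is none. Start at $0$, apply the kernels in order, and divide the final state by $\sqrt{r_{N'}}$. We denote the output density by $p_{N'}(\cdot\mid y)$.

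\section{Learning the Conditional Score at the Exact Rate}\label{sec:learning}

We first construct a network class with an optimal approximation bound, and then fit it by denoising. In this section $C_2$ is known and the grid is uniform, with $N=n^2$. Section~\ref{sec:main} removes the knowledge of $C_2$.

\subsection{Score Approximation}

\begin{definition}[H\"older ball]
Let $k:=\lceil\beta\rceil-1$. A function lies in $\cH^\beta(B)$ if its partial derivatives up to order $k$ are bounded by $B$, and those of order $k$ are $(\beta-k)$-H\"older with constant $B$.
\end{definition}

After $B$ is multiplied by a dimensional constant, this ball contains the one used by \citet{zhu}.

\begin{assumption}[Density model of \citealp{fu,zhu}]\label{ass}
We have $\cY\subset[-R_y,R_y]^{d_y}$ and
$q_0(x\mid y)=e^{-C_2|x|^2/2}f(x,y)$ on $\R^d\times\cY$, where $f\in\cH^\beta(B)$ is defined on $\R^{d+d_y}$ and $f\ge C_1>0$.
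\end{assumption}

Let $d_*\in[0,d_y]$ and $C_*$ be any numbers such that $\cY$ can be covered by $C_*\delta^{-d_*}$ cubes of side $\delta$, for all $\delta\in(0,1]$. This adds no restriction, since $d_*=d_y$ is always possible. Set
\[
 D_*:=d+d_*,\qquad \varepsilon_n:=n^{-\beta/(2\beta+D_*)},\qquad \beta_1:=\min\{\beta,1\}.
\]
The procedure is given only bounds $\alpha\le\beta\le\bar\beta$ and $\max\{B,1/C_1,C_2,1/C_2,R_y\}\le\Gamma$. We call a constant \emph{known} if it depends only on $\alpha,\bar\beta,\Gamma,d,d_y,M$.

\paragraph{The network class.}
Let $h\le1/2$ be a power of two, and put $\iota:=1/(4+4d_y)$. For $0\le l\le\log_2(1/h)$, let $\sigma_l:=2^lh$. Band $l$ is the set of times $\tau\in(\sigma_l^2/4,\sigma_l^2]$ if $l\ge1$, and $\tau\in(0,h^2]$ if $l=0$. Split band $l$ into $\lceil2^{\iota l}\rceil$ equal half-open intervals. For $k\in\mathbb Z^d$ with $\langle k\rangle:=1+|k|\le h^{-1/8}$, define the widths
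\begin{equation}\label{eq:widths}
 h_\tau:=\sigma_l^22^{-\iota l}\le h^\iota,\qquad
 h_z:=h2^{l/2}\langle k\rangle^2\le h^{1/4},\qquad
 h_y:=h2^{-\iota l}.
\end{equation}
A \emph{cell} consists of $l$, $k$, an interval $I$ of band $l$ with right endpoint $\bar\tau$, and points $\bar z\in h_z\mathbb Z^d$, $\bar y\in h_y\mathbb Z^{d_y}$ with $|\bar z-k|_\infty\le2$ and $|\bar y|_\infty\le\Gamma+1$. With $\chi(x):=\prod_i(1-|x_i|)_+$, its \emph{window} is
\[
 \mathbf 1_I(\tau)\,\chi(z-k)\,\chi\Bigl(\frac{z-\bar z}{h_z}\Bigr)\chi\Bigl(\frac{y-\bar y}{h_y}\Bigr).
\]
Its \emph{features} are the window times the monomials of degree at most $\mathsf p$ in the local coordinates $((\tau-\bar\tau)/h_\tau,(z-\bar z)/h_z,(y-\bar y)/h_y)$.

At grid times, each feature is a product of boundedly many piecewise linear functions, which we may clip to $[-1,1]$. Proposition~3 of \citet{yarotsky} approximates the product of two bounded numbers within $\delta$ by a ReLU network of size $O(\log(1/\delta))$ that returns zero when either input is zero. Iterating it, we replace each feature by a ReLU network that approximates it within $h^{\bar\beta}$ and vanishes wherever the window does.

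Let $\cF_h$ consist of all linear combinations of these networks with coefficients in $[-Ab(\bar\tau),Ab(\bar\tau)]^d$. This is a convex class of ReLU networks with fixed hidden layers.

\begin{lemma}[Conditional-score approximation]\label{lem:approx}
Under Assumption~\ref{ass}, there are known constants $\mathsf p,A,\Lambda$ such that $u$ and all members of $\cF_h$ are $\Lambda$-bounded, and
\[
 \min_{v\in\cF_h}\|v-u\|^2\le Ch^{2\beta}.
\]
Restricted to $y\in\cY$, the class $\cF_h$ spans a space of dimension at most $Ch^{-D_*}$.
\end{lemma}

\emph{Proof:} See Appendix~\ref{app:approx}. Counting only the cells that meet a low-dimensional set is a standard device in regression; see \citet{nakada}.

\subsection{Denoising Score Matching and Statistical Guarantee}

For each training pair we simulate one bridge $(Z_{r_j})_j$ from $0$ to $X$, that is, one forward trajectory. The loss is
\begin{equation}\label{eq:loss}
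 \ell(v):=\sum_{j<N}\Delta_j\Bigl|v_j-\frac{X-Z_{r_j}}{\tau_j}\Bigr|^2 .
\end{equation}
Under the affine map \eqref{eq:dictionary}, the regression target becomes the Gaussian transition score, so \eqref{eq:loss} is the usual denoising loss. Expanding the square gives
\begin{equation}\label{eq:excess}
 \ell(v)-\ell(u)=\|v-u\|_\circ^2-2S(v-u),\qquad
 S(w):=\sum_{j<N}\Delta_j\,w_j\cdot\Bigl(\frac{X-Z_{r_j}}{\tau_j}-u_j\Bigr).
\end{equation}
The target at time $\tau_j$ has variance of order $1/\tau_j$. The next lemma shows that these variances do not accumulate.

\begin{lemma}[Denoising noise]\label{lem:noise}
Under Assumption~\ref{ass}, let $H:=2\sup g/\inf g$. For every measurable drift $w$ and every $\gamma\in\R$,
\[
 \E\exp\bigl\{\gamma S(w)-2H^2\gamma^2\|w\|_\circ^2\bigr\}\le1 .
\]
\end{lemma}

\emph{Proof:} See Appendix~\ref{app:noise}.

Split the sample into three equal parts and reserve the first for Section~\ref{sec:main}. For each $h\in\{2^{-1},\dots,2^{-\lceil\log_2n\rceil}\}$, let $\widehat v_h\in\cF_h$ minimize the average loss on the second part to within $1/n$. Let $\widehat v$ be the candidate with the smallest average loss on the third part. Each fit is a convex quadratic program over a box, whose dimension, diameter and Hessian norm are polynomial in $n$. Projected gradient descent therefore computes $\widehat v$ in polynomially many arithmetic operations.

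\begin{theorem}[Score-estimation rate]\label{thm:score}
Under Assumption~\ref{ass}, with probability at least $1-Ce^{-n\varepsilon_n^2/2}$ over the training pairs and their trajectories,
\[
 \|\widehat v-u\|^2\le C\varepsilon_n^2 .
\]
\end{theorem}

\paragraph{Proof Idea.}
Lemma~\ref{lem:noise} gives a Bernstein inequality whose constants do not depend on the grid. The loss is quadratic and the class is convex, so a net at a constant relative scale suffices for uniformity. The squared error is then at most $C(h^{2\beta}+h^{-D_*}/n)$, and validation selects the best $h$. The details are in Appendix~\ref{app:erm}.

\section{From Score Learning to Sampling at Bounded Cost}

We first bound the error and the cost of the sampler for a fixed drift on an arbitrary grid. We then insert Theorem~\ref{thm:score}.

\subsection{KL Error Decomposition and Sampling Cost}

Define
\[
 J(\tau):=\E|u(\tau,Z_{1-\tau},y)|^2,\qquad
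 \cD:=\frac12\sum_{j<N}\int_{\tau_{j+1}}^{\tau_j}\{J(\tau)-J(\tau_j)\}\dd\tau .
\]

\begin{lemma}[KL error decomposition]\label{lem:kl}
Suppose Assumption~\ref{ass} holds, $N\ge2$, and $v$ is $\Lambda$-bounded. For every partition into blocks, the kernels \eqref{eq:kernel} give
\begin{align}
 \E_y\KL(q\|p_N)&\le\underbrace{\tfrac12\|v-u\|^2}_{\text{score error}}
 +\underbrace{\cD}_{\text{grid error}},\label{eq:kl-full}\\
 \E_y\KL(q\|p_{N-1})&\le C\bigl(\|v-u\|^2+\cD+\tau_{N-1}^{\beta_1}\bigr).\label{eq:kl-early}
\end{align}
On the uniform grid, $\cD\le CN^{-\beta_1}$.
\end{lemma}

The error bound depends on the grid but not on the blocks. The next result shows that refining the grid is free.

\begin{proposition}[Exactness and cost]\label{prop:cost}
For every grid, every $\Lambda$-bounded measurable drift and every $y$, the sampler of Section~\ref{sec:sampler} draws exactly from the kernels \eqref{eq:kernel}. Its number of steps $m$ and its number of evaluations $Q$ satisfy
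\[
 m\le1+8\cdot10^4\,\frac{d\Lambda^2\kappa^2}{\alpha^3},\qquad
 \E Q\le m,\qquad
 \PP(Q\ge m+k)\le\kappa^{-k}\quad(k\ge0).
\]
\end{proposition}

\paragraph{Proof Idea.}
By Jensen's inequality, the normalizing constant in \eqref{eq:kernel} is at most one. The true reverse process has Brownian bridges, so $\Phi_\cB$ and $L_\cB$ have the same mean under it. These two facts give Lemma~\ref{lem:kl}. For the cost, $\Phi_\cB$ is the mean of a quantity involving a single evaluation of $v$. Poisson thinning exponentiates this mean, and its intensity stays bounded because $b(\tau)/\sqrt\tau$ is integrable. See Appendices~\ref{app:kl} and~\ref{app:cost}.

\subsection{Minimax KL Guarantees With and Without Early Stopping}\label{sec:main}

The complete procedure has three stages.
\begin{enumerate}
\item Let $\widehat R$ be the $\lceil\sqrt n\rceil$-th largest first coordinate of $x_0$ in the first part of the sample. Let $z_n$ be the upper $n^{-1/2}$-quantile of $\cN(0,1)$. Define $\widehat C_2$ by projecting $z_n^2/\widehat R^2$ onto $[1/\Gamma,\Gamma]$.
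\item Compute $\widehat v$ as in Section~\ref{sec:learning}, with $X:=\widehat C_2^{1/2}x_0$.
\item Given $y$, run the sampler with drift $\widehat v$. With probability $1/n$, and also whenever the number of evaluations would exceed $m+\lceil2\log n/\log\kappa\rceil$, stop and take a fresh $\cN(0,I_d)$ draw instead. Divide the result by $\widehat C_2^{1/2}$.
\end{enumerate}
Write $\widehat p_{N'}(\cdot\mid y)$ for the density of the output.

\begin{theorem}[Minimax convergence at bounded cost]\label{thm:main}
Suppose Assumption~\ref{ass} holds with any $\beta>0$, and fix $M\ge2$. There is a constant $C$ such that the following hold for every $\kappa\ge2$.

\noindent\textup{(a)} With probability at least $1-Cn^{-M}$, and also in expectation,
\[
 \max_{N'\in\{N-1,N\}}\E_y\KL\bigl(q_0(\cdot\mid y)\,\big\|\,\widehat p_{N'}(\cdot\mid y)\bigr)
 \le Cn^{-\frac{2\beta}{2\beta+d_x+d_*}} .
\]
\noindent\textup{(b)} For every training sample and every $y$, the sampler takes at most $C\kappa^2$ steps and $\E Q\le C\kappa^2$. On every run, $Q\le C\kappa^2+2\log n/\log\kappa$.

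In particular, $\kappa=2$ gives $O(1)$ steps, $O(1)$ expected evaluations and $O(\log n)$ evaluations in the worst case. The choice $\kappa=2+(\log n)^{1/4}$ gives $O(\log n/\log\log n)$ evaluations in the worst case.
\end{theorem}

\paragraph{Proof Idea.}
For known $C_2$, we combine Theorem~\ref{thm:score}, Lemma~\ref{lem:kl} and Proposition~\ref{prop:cost}. The tail quantile estimates $C_2$ within $O(1/\log n)$. On the ball of radius $O(\sqrt{\log n})$ that contains the data, this error can be absorbed into the H\"older factor. The full proof is in Appendix~\ref{app:main}.

The matching lower bound is classical in form; we include it for completeness.

\begin{proposition}[Minimax lower bound]\label{prop:lower}
Let $d_*$ be an integer and let $y$ be uniform on $\cY=[0,1]^{d_*}\times\{0\}^{d_y-d_*}$. Take $C_2=1$ and $C_1<(2\pi)^{-d/2}<B$. Over the densities in Assumption~\ref{ass}, every estimator has worst-case expected averaged KL error at least $c\varepsilon_n^2$, and worst-case expected averaged total-variation error at least $c\varepsilon_n$.
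\end{proposition}

The gain in cost does not depend on our estimator. Let $\delta_n:=n^{-2\beta/(2\beta+D)}$. The forward grid $0=t_0<t_1<\dots<T$ of \citet{zhu} satisfies
\begin{equation}\label{eq:zhugrid}
 t_1^{\min\{2,\beta\}}=e^{-T}=\delta_n,\qquad
 t_k-t_{k-1}\lesssim\delta_n\min\{t_k,1\}\quad(k\ge2).
\end{equation}
For a score estimate $\widehat s$ on this grid, put
$\rho^2:=\sum_k(t_k-t_{k-1})\E|\widehat s_{t_k}(x_{t_k},y)-\nabla\log q_{t_k}(x_{t_k}\mid y)|^2$.

\begin{corollary}[Arbitrary score estimates]\label{cor:zhu}
Suppose Assumption~\ref{ass} holds and $C_2$ is known. Given any measurable $\widehat s$ on a grid satisfying \eqref{eq:zhugrid}, the full sampler attains averaged KL error at most $C(\rho^2+\delta_n)$ with $O(1)$ expected evaluations of $\widehat s$.
\end{corollary}

Theorem~4 of \citet{zhu} gives $\rho^2=O_p(\delta_n\log^{\max\{19,\beta+2\}}n)$ for the network fitted there. That network therefore attains the error in \eqref{eq:zhu} at bounded expected cost.

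\begin{remark}[Total variation]
By the inequalities of Pinsker and Jensen, Theorem~\ref{thm:main} gives averaged total-variation error $O(\varepsilon_n)$. This also matches Proposition~\ref{prop:lower}.
\end{remark}

\begin{remark}[Why the sampler changes]
With exact scores, no choice of grid gives the exponential integrator a comparable cost; see also \citet{jiao}. Its step of length $h$ is $x\mapsto e^hx+2(e^h-1)s(x)+\sqrt{e^{2h}-1}\,\xi$. For the standard Gaussian target, $s(x)=-x$. On a grid with $N$ steps $h_k=t_k-t_{k-1}$ and $T\ge1$, the output variance exceeds one by
\[
 \sum_k2(e^{h_k}-1)^2\prod_{i<k}(2-e^{h_i})^2
 \ge2(2-e^{1/4})^2\sum_{k:\,t_{k-1}<1/4}h_k^2\ge\frac1{16N}.
\]
The KL error is thus at least $cN^{-2}$, so the minimax rate requires $N\gtrsim1/\varepsilon_n$.
\end{remark}

\section{Discussion}

In the Gaussian-factor model, more training data need not make sampling more expensive. The exact minimax rate is attained with a bounded expected number of score evaluations. The result also accounts for optimization error, Monte Carlo noise and low-dimensional covariates, which are among the directions proposed by \citet{zhu}.

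Several questions remain. We do not know whether $\log n/\log\log n$ is the best deterministic budget. Our logarithm-free rate uses a specific architecture with fixed hidden layers, and we do not prove it for unrestricted network training. The constants are large and have not been optimized. Finally, both halves of the analysis use the lower bound on $f$.

\subsection*{AI Use Statement}
This manuscript, including its proofs, was produced by an AI system and has not been independently refereed.

\begin{thebibliography}{99}\small
\bibitem[Beskos et~al.(2006)]{beskos} Beskos, A., Papaspiliopoulos, O., and Roberts, G.~O. (2006). Retrospective exact simulation of diffusion sample paths with applications. \emph{Bernoulli}, 12.
\bibitem[Blanchet et~al.(2026)]{bjl} Blanchet, J., Jin, J., and Liu, H. (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.
\bibitem[Chen et~al.(2026a)]{ccdr} Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026a). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
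\bibitem[Chen et~al.(2026b)]{ccrz} Chen, F., Chewi, S., Rakhlin, A., and Zhang, M.~S. (2026b). Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.
\bibitem[Chen et~al.(2026c)]{settling} Chen, F., Chen, S., Chewi, S., Lu, J., Wang, L., and Zhang, M.~S. (2026c). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
\bibitem[Chewi et~al.(2025)]{ckmm} Chewi, S., Kalavasis, A., Mehrotra, A., and Montasser, O. (2025). DDPM score matching and distribution learning. Preprint.
\bibitem[Conforti et~al.(2025)]{conforti} Conforti, G., Durmus, A., and Gentiloni Silveri, M. (2025). KL convergence guarantees for score diffusion models under minimal data assumptions. \emph{SIAM J. Math. Data Sci.}, 7.
\bibitem[Dou et~al.(2024)]{dou} Dou, Z., Kotekal, S., Xu, Z., and Zhou, H.~H. (2024). From optimal score matching to optimal sampling. arXiv:2409.07032.
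\bibitem[F\"ollmer(1985)]{follmer} F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}. Springer.
\bibitem[Fu et~al.(2024)]{fu} Fu, H., Yang, Z., Wang, M., and Chen, M. (2024). Unveil conditional diffusion models with classifier-free guidance: A sharp statistical theory. arXiv:2403.11968.
\bibitem[Hardy et~al.(1952)]{hlp} Hardy, G.~H., Littlewood, J.~E., and P\'olya, G. (1952). \emph{Inequalities}. Cambridge University Press.
\bibitem[Ho et~al.(2020)]{ho} Ho, J., Jain, A., and Abbeel, P. (2020). Denoising diffusion probabilistic models. \emph{NeurIPS}.
\bibitem[Jiao et~al.(2025)]{jiao} Jiao, Y., Zhou, Y., and Li, G. (2025). Optimal convergence analysis of DDPM for general distributions. Preprint.
\bibitem[Lehec(2013)]{lehec} Lehec, J. (2013). Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49.
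\bibitem[Miyatake(2026)]{miyatake} Miyatake, B. (2026). Approximation families and the statistical efficiency of denoising score matching. arXiv:2610.36205.
\bibitem[Nakada and Imaizumi(2020)]{nakada} Nakada, R. and Imaizumi, M. (2020). Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. \emph{J. Mach. Learn. Res.}, 21.
\bibitem[Oko et~al.(2023)]{oko} Oko, K., Akiyama, S., and Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. \emph{ICML}.
\bibitem[Song et~al.(2021)]{songml} Song, Y., Durkan, C., Murray, I., and Ermon, S. (2021). Maximum likelihood training of score-based diffusion models. \emph{NeurIPS}.
\bibitem[Tang et~al.(2025)]{tang} Tang, R., Lin, L., and Yang, Y. (2025). Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. \emph{ICLR}.
\bibitem[Tsybakov(2009)]{tsybakov} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
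\bibitem[Vincent(2011)]{vincent} Vincent, P. (2011). A connection between score matching and denoising autoencoders. \emph{Neural Comput.}, 23.
\bibitem[Wang and Zhang(2026)]{wangzhang} Wang, S. and Zhang, X. (2026). Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
\bibitem[Yarotsky(2017)]{yarotsky} Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94.
\bibitem[Zhu(2026)]{zhu} Zhu, Q. (2026). Finite-sample guarantees for fully discrete conditional diffusion models. arXiv:2610.13851.
\end{thebibliography}

\clearpage
\begin{center}{\huge\bfseries Appendix}\end{center}
\appendix

\section{Proof of Theorem~\ref{thm:score}}

We record basic facts about the reverse process, prove Lemmas~\ref{lem:approx} and~\ref{lem:noise}, and then analyze the fitted network. Under Assumption~\ref{ass}, $g$ is a rescaled multiple of $f$. Hence it lies in a H\"older ball of known radius and has a known positive lower bound.

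\subsection{Basic Properties of the Reverse Process}

Let $\cG_r$ be generated by $y$ and $(Z_{r'})_{r'\le r}$. Put $U_r:=u(1-r,Z_r,y)$ and $\bar X_r:=\E[X\mid\cG_r]$. Part~(a) below follows the smoothing argument of \citet{zhu}, and part~(b) is classical \citep{follmer,lehec}.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass}, the following hold for $0\le r<r'\le1$.

\noindent\textup{(a)} For $0<\tau\le1$, $|u(\tau,z,y)|\le C\tau^{(\beta_1-1)/2}\le Cb(\tau)$, with $C$ known.

\noindent\textup{(b)} The process $U$ is a martingale on $[0,1)$, so $J$ is nonincreasing. Moreover,
\[
 \E[Z_{r'}-Z_r\mid\cG_r]=(r'-r)U_r,\qquad
 \E\log G(1-r',Z_{r'},y)=\frac12\int_{1-r'}^1J(\tau)\dd\tau .
\]
\noindent\textup{(c)} For every $\cG_r$-measurable vector $a$,
$\E[e^{a\cdot(\bar X_{r'}-\bar X_r)}\mid\cG_r]\le e^{H^2|a|^2(r'-r)/2}$.
\end{lemma}

\begin{proof}
For $\xi\sim\cN(0,I_d)$, we have $\nabla_zG=\tau^{-1/2}\E[\xi\{g(z+\sqrt\tau\xi,y)-g(z,y)\}]$. Since $g$ is $\beta_1$-H\"older and $G\ge\inf g$, part~(a) follows.

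Given $y$, the law of $Z$ has density $g(Z_1,y)$ relative to Wiener measure, with density process $G(1-r,Z_r,y)$. By Girsanov's theorem, $\mathrm dZ_r=U_r\dd r+\mathrm dW_r$ for a Brownian motion $W$. The process $\nabla_zG(1-r,Z_r,y)$ is a martingale under Wiener measure, so $U=\nabla_zG/G$ is a martingale under the law of $Z$. This gives the first identity in~(b). It\^o's formula and the heat equation give $\mathrm d\log G=U_r\cdot\mathrm dW_r+\frac12|U_r|^2\dd r$, and $G(1,0,y)=1$ for $y\in\cY$. This gives the second identity. Part~(a) allows the endpoint $r'=1$.

Given $\cG_r$, with $Z_r=z$ and $\tau=1-r$, the density of $X$ is $\varphi_\tau(x-z)g(x,y)/G(\tau,z,y)$, which is at most $H\varphi_\tau(x-z)$. The Jacobian $\Sigma_r$ of its mean with respect to $z$ equals its covariance divided by $\tau$. Hence $0\preceq\Sigma_r\preceq HI_d$. Since $\bar X$ is a martingale, It\^o's formula gives $\mathrm d\bar X_r=\Sigma_r\dd W_r$. The exponential supermartingale now yields~(c).
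\end{proof}

\subsection{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

\begin{proof}
\textit{Step 1: envelope and dimension.}
At most $2^{2d+d_y}$ windows are nonzero at any point, and $b(\bar\tau)\le b(\tau)$ for $\tau\in I$. Hence all members of $\cF_h$ are $CA$-bounded. Lemma~\ref{lem:basic}(a) bounds $u$. Since $\iota(1+d_*)\le1/4$, the number of cells whose window meets $\{y\in\cY\}$ is at most
\[
 C\sum_{l,k}2^{\iota l}h_z^{-d}h_y^{-d_*}
 \le Ch^{-D_*}\sum_{l\ge0}2^{l\{\iota(1+d_*)-d/2\}}\sum_{k\in\mathbb Z^d}\langle k\rangle^{-2d}
 \le Ch^{-D_*}.
\]

\textit{Step 2: polynomial approximation of $G$ and its gradient.}
Fix an integer $p\ge2\bar\beta/\iota$. Consider a cell, and exclude for now the case $l=0$, $\beta\le1$. Write $\sigma:=\sigma_l$ and
\[
 \mathcal R:=I\times\{|z-\bar z|_\infty\le h_z\}\times\{|y-\bar y|_\infty\le h_y\},
 \qquad \eta:=h^\beta2^{-\iota\beta l}\langle k\rangle^{2p}\ge h^{2\bar\beta}.
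\]
We claim that each $F\in\{G,\sigma\partial_{z_1}G,\dots,\sigma\partial_{z_d}G\}$ is within $C\eta$, on $\mathcal R$, of a polynomial of degree at most $p+\lceil\bar\beta\rceil$.

Suppose $l\ge1$, so that $\tau\asymp\sigma^2$ on $I$. A $z$-derivative of $G$ of order $i$ is the convolution of $g$ with a derivative of $\varphi_\tau$ whose $L^1$ norm is at most $C\sigma^{-i}$. As a function of $y$, it therefore lies in $\cH^\beta(C\sigma^{-i})$. If $i>\beta$, the kernel annihilates the Taylor polynomial of $g(\cdot,y)$ at $z$, so the derivative is bounded by $C\sigma^{\beta-i}$. By the heat equation, each $\tau$-derivative counts as two $z$-derivatives.

Expand $F$ in $(\tau,z)$ around $(\bar\tau,\bar z)$ to total degree $p-1$, with $y$ fixed. On $\mathcal R$ the remainder is at most
\[
 C\sigma^\beta\Bigl(\frac{h_\tau}{\sigma^2}+\frac{h_z}\sigma\Bigr)^p
 \le Ch^\beta2^{(\beta-\iota p)l}\langle k\rangle^{2p}\le C\eta .
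\]
For $(\tau,z)$ in the cell, each term of the expansion lies in $\cH^\beta(C\langle k\rangle^{2p})$ as a function of $y$. Replacing it by its Taylor polynomial at $\bar y$ costs $C\langle k\rangle^{2p}h_y^\beta=C\eta$.

Suppose instead $l=0$ and $\beta>1$. Let $\mathcal T$ be the Taylor polynomial of $g$ at $(\bar z,\bar y)$, of degree $\lceil\beta\rceil-1$. At distance $\varrho$ from that point, $|g-\mathcal T|\le C\varrho^\beta$ and $|\nabla(g-\mathcal T)|\le C\varrho^{\beta-1}$. The function $\E\mathcal T(z+\sqrt\tau\xi,y)$ is a polynomial in $(\tau,z,y)$. On $\mathcal R$ it approximates $G$ within $Ch_z^\beta$, and $\sigma$ times its $z$-gradient approximates $\sigma\nabla_zG$ within $Chh_z^{\beta-1}$. Both errors are at most $C\eta$, which proves the claim.

\textit{Step 3: division by $G$.}
The function $G$ is $\alpha$-H\"older in $(\sqrt\tau,z,y)$. By \eqref{eq:widths}, its oscillation on $\mathcal R$ is at most $Ch^{\iota\alpha/2}$. Let $\bar G:=G(\bar\tau,\bar z,\bar y)$ and fix an integer $p'\ge4\bar\beta/(\iota\alpha)$. In the identity
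\[
 \frac1G=\frac1{\bar G}\sum_{i=0}^{p'-1}\Bigl(1-\frac G{\bar G}\Bigr)^i+\frac1G\Bigl(1-\frac G{\bar G}\Bigr)^{p'},
\]
the last term is at most $Ch^{2\bar\beta}\le C\eta$ in absolute value. Both $G$ and $\sigma\nabla_zG$ are bounded on $\mathcal R$. If $\eta\le1$, substituting the polynomials of Step~2 gives a polynomial $P$, of degree at most $\mathsf p:=p'(p+\lceil\bar\beta\rceil)$, with
\begin{equation}\label{eq:cell}
 \sup_{\mathcal R}|u-P|\le C\eta/\sigma .
\end{equation}
If $\eta>1$, then $P=0$ satisfies \eqref{eq:cell}.

We may assume $\sup_{\mathcal R}|P|\le2\sup_{\mathcal R}|u|$, since otherwise zero is a better approximation. By Lemma~\ref{lem:basic}(a), $\sup_{\mathcal R}|u|\le Cb(\bar\tau)$ on the cells under consideration. In local coordinates, $\mathcal R$ contains $(-3/8,0]\times[-1,1]^{d+d_y}$. Equivalence of norms on polynomials of degree at most $\mathsf p$ bounds the coefficients of $P$ by $Ab(\bar\tau)$, with $A$ known. On the excluded cells take $P=0$.

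\textit{Step 4: summation.}
Let $\widetilde v$ be the sum, over all cells, of the window times $P$. For $y\in\cY$ and $|z|\le h^{-1/8}-1-\sqrt d$, the windows sum to one, and every nonzero window has $\langle k\rangle\le C(1+|z|)$. If $\tau$ lies in a band $l$ that was not excluded, \eqref{eq:cell} gives
\[
 |u-\widetilde v|\le Ch^\beta2^{-\iota\beta l}\sigma_l^{-1}(1+|z|)^{2p}.
\]
The law of $Z_r$ is at most $C$ times $\cN(0,rI_d)$, and the weights $\Delta_j$ of the grid times in band $l$ sum to at most $\sigma_l^2$. These points therefore contribute at most $Ch^{2\beta}\sum_l2^{-2\iota\beta l}\le Ch^{2\beta}$ to $\|u-\widetilde v\|^2$.

Larger values of $|z|$ have probability at most $Ch^{2\bar\beta}$, and there $|u-\widetilde v|\le Cb(\tau)$. If $\beta\le1$, band $0$ contributes at most $C\int_0^{h^2}\tau^{\beta-1}\dd\tau\le Ch^{2\beta}$. Finally, replacing the features by their ReLU versions changes $\widetilde v$ by at most $Ch^{\bar\beta}b(\tau)$. Since $\sum_j\Delta_jb(\tau_j)^2\le1/\alpha$, the lemma follows.
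\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

\begin{proof}
By Lemma~\ref{lem:basic}(b), $(X-Z_{r_j})/\tau_j-u_j=(X-\bar X_{r_j})/\tau_j$. On the uniform grid $\Delta_j/\tau_j=1/(N-j)$. Writing $X-\bar X_{r_j}$ as a sum of increments gives
\[
 S(w)=\sum_{i<N}\bar w_i\cdot(\bar X_{r_{i+1}}-\bar X_{r_i}),
 \qquad \bar w_i:=\sum_{j\le i}\frac{w_j}{N-j},
\]
where $\bar w_i$ is $\cG_{r_i}$-measurable. Hardy's inequality says that the averaging operator $(a_k)\mapsto(k^{-1}\sum_{i\le k}a_i)$ has norm at most $2$ on $\ell^2$ \citep[Theorem~326]{hlp}. After the reindexing $j\mapsto N-j$, the map $w\mapsto\bar w$ is its adjoint. Hence $N^{-1}\sum_i|\bar w_i|^2\le4\|w\|_\circ^2$ on every path. Successive conditioning and Lemma~\ref{lem:basic}(c) give
\[
 \E\exp\Bigl\{\gamma S(w)-\frac{H^2\gamma^2}{2N}\sum_i|\bar w_i|^2\Bigr\}\le1 .
\]
Combining the two bounds proves the lemma.
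\end{proof}

\subsection{Concentration and Model Selection}\label{app:erm}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
Let $P_n$ denote the average over one part of the sample, and let $x\ge1$.

\textit{Step 1: a fixed drift.}
Let $w$ be $2\Lambda$-bounded, so that $0\le\|w\|_\circ^2\le C$. For $|\gamma|\le1$, Cauchy--Schwarz and Lemma~\ref{lem:noise} give
\[
 \E e^{\gamma S(w)}\le\bigl(\E e^{8H^2\gamma^2\|w\|_\circ^2}\bigr)^{1/2}\le e^{C\gamma^2\|w\|^2}.
\]
Also $\|w\|_\circ^2$ has variance at most $C\|w\|^2$. Put $\Omega(w):=P_n\|w\|_\circ^2-\|w\|^2$. By the Chernoff and Bernstein bounds, with probability at least $1-4e^{-x}$,
\begin{equation}\label{eq:bernstein}
 |P_nS(w)|+|\Omega(w)|\le C\bigl(\|w\|\sqrt{x/n}+x/n\bigr).
\end{equation}

\textit{Step 2: uniformity.}
Fix $h$ and $R>0$, and let $\cK:=\{w\in\cF_h-\cF_h:\|w\|\le R\}$, with $y$ restricted to $\cY$. This set is compact, convex and symmetric. It is therefore the unit ball of a norm on its span, whose dimension is $K\le Ch^{-D_*}$. In that norm it has a $1/8$-net with at most $17^K$ points.

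The supremum of the absolute value of a linear functional on $\cK$ is at most twice its maximum on the net. The same holds for the quadratic form $\Omega$. Indeed, its bilinear form satisfies $\Omega(w,w')=\Omega(\frac{w+w'}2)-\Omega(\frac{w-w'}2)$, so it is bounded by $2\sup_\cK|\Omega|$ on $\cK\times\cK$. If $w,w'\in\cK$ and $w-w'\in\cK/8$, then
\[
 |\Omega(w)-\Omega(w')|=|\Omega(w-w',w+w')|\le\tfrac12\sup_\cK|\Omega| .
\]
Put $\zeta^2:=(K+x)/n$. A union bound in \eqref{eq:bernstein} shows that, with probability at least $1-4e^{-x}$,
\[
 \sup_{w\in\cK}\{|P_nS(w)|+|\Omega(w)|\}\le C(R\zeta+\zeta^2).
\]

\textit{Step 3: convexity.}
Let $\widetilde v\in\cF_h$ attain the bound in Lemma~\ref{lem:approx}. By \eqref{eq:bernstein}, $P_n\|\widetilde v-u\|_\circ^2\le C(h^{2\beta}+\zeta^2)$ with probability at least $1-4e^{-x}$. On the two events, \eqref{eq:excess} shows that every $w\in\cK$ with $\|w\|=R$ satisfies
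\begin{align*}
 P_n\{\ell(\widetilde v+w)-\ell(\widetilde v)\}
 &\ge\tfrac12P_n\|w\|_\circ^2-2P_n\|\widetilde v-u\|_\circ^2-2P_nS(w)\\
 &\ge\tfrac12R^2-C(R\zeta+\zeta^2+h^{2\beta}).
\end{align*}
Take $R=C'(h^\beta+\zeta)$ with $C'$ large, so that the right side exceeds $1/n$. Suppose $\|\widehat v_h-\widetilde v\|>R$. By convexity, the point at distance $R$ from $\widetilde v$ on the segment to $\widehat v_h$ has average loss at most $P_n\ell(\widetilde v)+1/n$, a contradiction. Thus, with probability at least $1-8e^{-x}$,
\begin{equation}\label{eq:oracle}
 \|\widehat v_h-u\|^2\le C\{h^{2\beta}+(h^{-D_*}+x)/n\}.
\end{equation}

\textit{Step 4: validation.}
Condition on the candidates and apply \eqref{eq:bernstein} to the third part of the sample. With probability at least $1-4\lceil\log_2n\rceil e^{-x}$, every candidate $v$ satisfies
\[
 \bigl|P_n\{\ell(v)-\ell(u)\}-\|v-u\|^2\bigr|\le\tfrac12\|v-u\|^2+Cx/n .
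\]
Hence $\|\widehat v-u\|^2\le3\min_h\|\widehat v_h-u\|^2+Cx/n$. Since $D_*\ge1$, some candidate has $h\asymp n^{-1/(2\beta+D_*)}$. Apply \eqref{eq:oracle} to it and take $x=n\varepsilon_n^2$, which is a positive power of $n$.
\end{proof}

\section{Proofs of the Sampling and Minimax Results}

\subsection{Proof of Lemma~\ref{lem:kl}}\label{app:kl}

\begin{proof}
\textit{Step 1: comparison at the block endpoints.}
Fix $y$. For Brownian motion started from $z$ at time $r_{j_0}$, the variable $e^{L_\cB}$ has mean one. Jensen's inequality under the bridge therefore gives
\[
 \int\varphi_{\Delta_\cB}(z'-z)e^{\Phi_\cB(z,z')}\dd z'\le1,
 \qquad\text{so}\qquad
 K_\cB(z,z')\ge\varphi_{\Delta_\cB}(z'-z)e^{\Phi_\cB(z,z')}.
\]
Consider the joint law of the states at the block endpoints. Relative to its law under Wiener measure, the sampler has density at least $\exp\sum_\cB\Phi_\cB$. The true process has density $G(\tau_{N'},Z_{r_{N'}},y)$. Given the endpoints, the true process consists of Brownian bridges, so $\E\Phi_\cB=\E L_\cB$. By Lemma~\ref{lem:basic}(b),
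\[
 \sum_\cB\E L_\cB=\sum_{j<N'}\Delta_j\E\bigl[v_j\cdot u_j-\tfrac12|v_j|^2\bigr]
 =\frac12\sum_{j<N'}\Delta_j\bigl\{J(\tau_j)-\E|v_j-u_j|^2\bigr\}.
\]
Let $q^{(N')}$ be the conditional density of $Z_{r_{N'}}/\sqrt{r_{N'}}$. Data processing and Lemma~\ref{lem:basic}(b) yield
\begin{equation}\label{eq:skeleton}
 \E_y\KL(q^{(N')}\|p_{N'})\le\frac12\int_{\tau_{N'}}^1J(\tau)\dd\tau-\sum_\cB\E L_\cB
 \le\tfrac12\|v-u\|^2+\cD .
\end{equation}
For $N'=N$ this is \eqref{eq:kl-full}.

\textit{Step 2: early stopping.}
Put $\tau=\tau_{N-1}$ and $q'=q^{(N-1)}$, so that $q'(x\mid y)=\varphi_1(x)G(\tau,\sqrt{1-\tau}\,x,y)$. Then $q\le Hq'$. Also
\[
 |g(x,y)-G(\tau,\sqrt{1-\tau}\,x,y)|\le C(\tau|x|+\sqrt\tau)^{\beta_1},
\]
so $\chi^2(q\|q')\le C\tau^{\beta_1}$. We use the following transfer inequality of \citet[Appendix~B]{zhu}: if $q\le Hq'$ with $H>1$, then for every density $p$,
\[
 \KL(q\|p)\le H\,\KL(q'\|p)+\frac H{H-1}\,\chi^2(q\|q').
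\]
Together with \eqref{eq:skeleton}, this proves \eqref{eq:kl-early}.

\textit{Step 3: the uniform grid.}
As in \citet{conforti}, we use the monotonicity of $J$. It gives $\sum_{j<N}\Delta_jJ(\tau_j)\ge\int_{1/N}^1J$. Hence $\cD\le\frac12\int_0^{1/N}J\le CN^{-\beta_1}$, by Lemma~\ref{lem:basic}(a).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cost}}\label{app:cost}

\begin{proof}
\textit{Step 1: the blocks.}
The total energy is at most $\Lambda^2/\alpha$, and any two consecutive blocks together have energy above $\cE_0$. Thus $m\le1+2\Lambda^2/(\alpha\cE_0)$, which is the stated bound.

Let $\cB$ be a block that is not a singleton, so $\cE:=\cE(\cB)\le\cE_0$. Since $b$ is nonincreasing, $\sum_{j\in\cB}\Delta_jb_j^2\le\cE$ and $\Lambda^2b(\tau_{j_0})^2\Delta_\cB\le\cE$. For $t\in[0,1]$, we have $\tau_{j_1}+t\Delta_\cB\ge t\tau_{j_0}$. Therefore
\[
 \sum_{j\in\cB}\frac{\Delta_jb_j}{\sqrt{r_{j_1}-r_j}}
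 \le\Lambda\int_{\tau_{j_1}}^{\tau_{j_0}}\frac{b(\tau)\dd\tau}{\sqrt{\tau-\tau_{j_1}}}
 \le\Lambda b(\tau_{j_0})\sqrt{\Delta_\cB}\int_0^1t^{\alpha/2-1}\dd t
 \le\frac{2\sqrt\cE}\alpha .
\]
It follows that $\lambda\le\sqrt{d\cE}/\alpha+\cE/2\le1/(100\kappa)$. In particular, the proposal variance lies in $[1,2]$.

\textit{Step 2: exactness.}
Cauchy--Schwarz gives
\[
 \bigl|\sqrt{1-\theta_j}\,w-\sqrt{\theta_j}\,\xi\bigr|\le(|w|^2+|\xi|^2)^{1/2}\le\tfrac12\sqrt d\,\Psi .
\]
Hence $|F_j|\le\lambda_j\Psi$, and the rejection probabilities lie in $[0,1]$.

Let $z'=z+\sqrt{\Delta_\cB}\,w$. For $\xi\sim\cN(0,I_d)$, the spatial argument of $V_j$ has the law of $Z_{r_j}$ under the bridge from $z$ to $z'$. Given $Z_{r_j}$, the next bridge increment has mean
\[
 \Delta_j\frac{z'-Z_{r_j}}{r_{j_1}-r_j}
 =\Delta_j\frac{\sqrt{1-\theta_j}\,w-\sqrt{\theta_j}\,\xi}{\sqrt{r_{j_1}-r_j}} .
\]
Thus $\Phi_\cB(z,z')=\sum_j\E_\xi F_j(w,\xi)$. The rejecting points form a Poisson process with intensity $(\lambda_j\Psi-F_j)\varphi_1(\xi)\dd\xi$. Given $w$, the trial is therefore accepted with probability
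\[
 \exp\{\Phi_\cB(z,z')-\lambda(2+|w|^2/d)\}.
\]
The proposal density is proportional to $\varphi_1(w)e^{\lambda|w|^2/d}$. So the accepted $w$ has density proportional to $\varphi_1(w)e^{\Phi_\cB}$, as required.

\textit{Step 3: cost.}
Let $\Pi$ be the number of points in a trial, and $\pi_0:=\PP(\Pi=0)$. Then $\E\Pi\le8\lambda$, so $\pi_0\ge0.96$. Moreover,
\[
 \E\kappa^\Pi\le\E e^{2\lambda\kappa(2+|w|^2/d)}
 \le e^{4\lambda\kappa}(1-8\lambda\kappa/d)^{-d/2}\le e^{12\lambda\kappa}\le1.13 .
\]
A trial without points is accepted. Hence the cost $Q_\cB$ of the block is at most the total number of points in independent trials up to the first empty one. For every starting point,
\[
 \E\kappa^{Q_\cB}\le\sum_{i\ge0}(\E\kappa^\Pi-\pi_0)^i\pi_0\le\frac{\pi_0}{\pi_0-0.13}\le2\le\kappa .
\]
For singletons, $\kappa^{Q_\cB}=\kappa$. Conditioning successively over the blocks gives $\E\kappa^Q\le\kappa^m$. The inequalities of Jensen and Markov complete the proof.
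\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Part~(b) follows from Proposition~\ref{prop:cost} and the cap, because $\widehat v$ is always $\Lambda$-bounded. For part~(a), we work on the scale $X=\widehat C_2^{1/2}x_0$. Write $q$ for the conditional density of $X$ and $\widehat p$ for the output density under either stopping rule. By construction, $\widehat p\ge\varphi_1/n$.

\textit{Step 1: the correctly scaled model.}
Suppose first that $q=\varphi_1g$, where $g$ is bounded below and lies in a fixed H\"older ball. Let $p=p_{N'}$ be the output density without the Gaussian replacements. Since $N^{-\beta_1}=n^{-2\beta_1}\le\varepsilon_n^2$, Theorem~\ref{thm:score} and Lemma~\ref{lem:kl} give $\E_y\KL(q\|p)\le C\varepsilon_n^2$ for both stopping rules, with probability at least $1-Ce^{-n\varepsilon_n^2/2}$.

Put $\bar p:=(1-1/n)p+\varphi_1/n$. The cap is reached with probability at most $n^{-2}$, so $\TV(\bar p,\widehat p)\le n^{-2}$. Using $q/\widehat p\le n\sup g$, we obtain
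\[
 \KL(q\|\widehat p)\le\KL(q\|\bar p)+\int\frac q{\widehat p}\,(\bar p-\widehat p)_+
 \le\KL(q\|p)+C/n .
\]

\textit{Step 2: estimating the scale.}
Let $\bar F$ be the standard normal tail function, and $F_*$ the tail function of the first coordinate of $x_0$. Assumption~\ref{ass} gives $F_*(t)\asymp\bar F(\sqrt{C_2}\,t)$ uniformly in $t$. The variable $F_*(\widehat R)$ is the $\lceil\sqrt n\rceil$-th smallest of $n/3$ independent uniforms. By a binomial Chernoff bound, it lies in $[n^{-1/2},6n^{-1/2}]$ with probability at least $1-2e^{-c\sqrt n}$.

On this event $\widehat R>0$ and $|\log\bar F(\sqrt{C_2}\widehat R)-\log\bar F(z_n)|\le C$. Since $-(\log\bar F)'(t)\ge t$, we get $|C_2\widehat R^2-z_n^2|\le C$. We have $z_n^2\asymp\log n$, and projection only moves $\widehat C_2$ toward $C_2$. Hence
\[
 \eta:=1-C_2/\widehat C_2\quad\text{satisfies}\quad|\eta|\le C/\log n\le1/2 .
\]
We condition on the first part of the sample and assume this bound.

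\textit{Step 3: a nearby correctly scaled model.}
We can write $q(x\mid y)=\varphi_1(x)g_0(x,y)e^{\eta|x|^2/2}$, where $g_0$ is a rescaled multiple of $f$. Let $R^2:=8(M+2)\log n$. Fix a smooth function $\psi$ that is the identity on $(-\infty,1]$ and constant on $[2,\infty)$. Define
\[
 g_1(x,y):=g_0(x,y)\exp\bigl\{\tfrac12\eta R^2\psi(|x|^2/R^2)\bigr\},\qquad
 \mathcal Z(y):=\int\varphi_1g_1\dd x,\qquad
 \widetilde q:=\varphi_1g_1/\mathcal Z .
\]
Because $|\eta|R^2\le C$, the exponent and its derivatives up to any fixed order are bounded uniformly in $n$. Consequently $g_1$, $\mathcal Z$ and $g_1/\mathcal Z$ are bounded below and lie in $\beta$-H\"older balls, with known constants. We choose $A$ and $\Lambda$ in the procedure for these constants, so that Step~1 applies to $\widetilde q$.

On $\{|x|\le R\}$ we have $q=\mathcal Z\widetilde q$. Both densities are at most $Ce^{-|x|^2/4}$, so for $y\in\cY$,
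\begin{equation}\label{eq:tails}
 \int_{|x|>R}(1+|x|^2)(q+\widetilde q)\dd x+|\mathcal Z-1|+\TV(q,\widetilde q)\le Cn^{-M-2}.
\end{equation}
We can therefore couple the remaining observations with a sample from $\widetilde q$ so that they agree with probability at least $1-Cn^{-M-1}$. By Step~1, $\E_y\KL(\widetilde q\|\widehat p)\le C\varepsilon_n^2$ with probability at least $1-Cn^{-M}$.

\textit{Step 4: returning to the target.}
Let $\phi(a,a'):=a\log(a/a')-a+a'\ge0$, so that $\KL(q\|\widehat p)=\int\phi(q,\widehat p)$. For $|x|\le R$,
\[
 \phi(q,\widehat p)=\mathcal Z\phi(\widetilde q,\widehat p)+\widetilde q\,\mathcal Z\log\mathcal Z+(1-\mathcal Z)\widehat p .
\]
The inequality $\phi(\widetilde q,\widehat p/2)\ge0$ implies $\widehat p\le2\phi(\widetilde q,\widehat p)+2\widetilde q$. Together with $\widehat p\ge\varphi_1/n$, this gives, for $|x|>R$,
\[
 \phi(q,\widehat p)\le Cq\,(\log n+|x|^2)+2\phi(\widetilde q,\widehat p)+2\widetilde q .
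\]
Integrating and using \eqref{eq:tails} yields $\KL(q\|\widehat p)\le2\KL(\widetilde q\|\widehat p)+C/n$. This proves the high-probability bound.

On every training sample, $\KL(q\|\widehat p)\le\log n+\KL(q\|\varphi_1)\le C\log n$. Since $M\ge2$, the bound in expectation follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Let $y'$ denote the first $d_*$ coordinates of $y$. Fix a nonzero smooth $\psi$, supported in $(0,1)^{D_*}$, with $\int\psi(x,y')\dd x=0$ for every $y'$. Put $h:=1/\lceil n^{1/(2\beta+D_*)}\rceil$. For binary vectors $\omega$ indexed by $k\in\{0,\dots,1/h-1\}^{D_*}$, set
\[
 q_\omega(x\mid y):=\varphi_1(x)+ah^\beta\sum_k\omega_k\,\psi\bigl((x,y')/h-k\bigr).
\]
For a small fixed $a>0$, these densities satisfy Assumption~\ref{ass} and are bounded above and below on the unit cube.

Flipping one bit changes the density on a single subcube. The change is of order $a^2h^{2\beta+D_*}$ in averaged squared Hellinger distance and in averaged KL divergence, and of order $ah^{\beta+D_*}$ in averaged total variation. The KL divergence between the two $n$-sample laws is thus at most $Ca^2$. Assouad's lemma \citep[Theorem~2.12]{tsybakov}, applied to the $h^{-D_*}$ subcubes, gives the lower bounds $ch^{2\beta}$ in squared Hellinger distance and $ch^\beta$ in total variation. KL divergence dominates squared Hellinger distance.
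\end{proof}

\subsection{Proof of Corollary~\ref{cor:zhu}}

\begin{proof}
Use the grid $\{0\}\cup\{r(t_k)\}_k$ and $\kappa=2$. Set $v=0$ at $r=0$. At $r(t_k)$, for $k\ge1$, convert $\widehat s_{t_k}$ to a drift by \eqref{eq:dictionary} and project it onto the ball of radius $\Lambda b(1-r(t_k))$. This ball contains $u$, so the projection does not increase the error.

Since $a_t\asymp e^{-t}$ and $r'=-2a_t^2$, we have $r(t_{k-1})-r(t_k)\le C(t_k-t_{k-1})a_{t_k}^2$. Also $r(T)\le C\delta_n$. Hence $\|v-u\|^2\le C(\rho^2+\delta_n)$.

It remains to bound $\cD$. Since $1-r(t)\asymp\min\{t,1\}$, condition \eqref{eq:zhugrid} gives $\tau_j\le(1+C\delta_n)\tau_{j+1}$ for every step except the last. Extend $J$ by zero beyond $1$. By monotonicity, these steps contribute at most
\[
 \int_0^1\{J(\tau)-J((1+C\delta_n)\tau)\}\dd\tau\le C\delta_n\int_0^1J(\tau)\dd\tau\le C\delta_n .
\]
The last step has length $\tau'\asymp t_1$. If $\beta\le1$, it contributes at most $Ct_1^\beta$, by Lemma~\ref{lem:basic}(a). If $\beta>1$, then $U_r=\E[\nabla_x\log g(X,y)\mid\cG_r]$. For $\tau<\tau'$, the projection property of conditional expectation then gives
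\[
 J(\tau)-J(\tau')\le\E|\nabla_x\log g(X,y)-\nabla_x\log g(Z_{1-\tau'},y)|^2\le Ct_1^{\min\{\beta-1,1\}}.
\]
In both cases the last step contributes at most $Ct_1^{\min\{2,\beta\}}=C\delta_n$. Lemma~\ref{lem:kl} and Proposition~\ref{prop:cost} finish the proof.
\end{proof}

\end{document}
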